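\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\AP}{\operatorname{AP}}
\newcommand{\SBM}{\operatorname{SBM}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Lcan}{\mathcal{L}^{\mathrm{C}}}
\newcommand{\Lml}{\mathcal{L}^{\mathrm{ML}}}
\newcommand{\Lres}{\mathcal{L}^{\mathrm{ML}}_R}

\begin{document}

\title{On the Consistency of Maximum Likelihood Vertex Nomination:
A Short Proof via the Bhattacharyya Bound}
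\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vertex nomination asks for a ranking of the unlabelled vertices of a graph in
which the members of one distinguished community come first. Lyzinski, Levin,
Fishkind and Priebe proved that ranking by maximum likelihood is consistent in
the stochastic block model. We prove their theorem, at full strength, using only
the Cauchy--Schwarz inequality, Markov's inequality and the binomial theorem.
The square root of the likelihood ratio is a product of independent factors,
each of mean at most one. We may therefore discard every pair of vertices except
those joining a mislabelled vertex to a seed of its own block. The same proof
covers the restricted-focus scheme and arbitrary edge weights. A short further
argument treats estimated parameters, with fewer seeds than were previously
required.
\end{abstract}

\section{Introduction and Background}
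\label{S:intro}

Networks in the social and biological sciences often divide into communities,
and an analyst may care about only one of them. If the communities of a few
\emph{seed} vertices are known, the edges can be used to rank the other vertices
by how plausibly they belong to the community of interest. This is the
\emph{vertex nomination} problem; see \citet{Cop14} for a survey.

\citet{Fis15} proposed a nomination scheme $\Lml$ based on maximum likelihood.
The main theorem of \citet[Theorem~6]{LLFP} says that $\Lml$ is consistent in
the stochastic block model, even when the number of blocks grows and their sizes
are very unequal. (We follow the numbering of the arXiv version.) Their proof
works with permutations of the entries of a log-odds matrix. It combines a
rearrangement inequality, a cycle decomposition, two lower bounds on an
expectation, Hoeffding's inequality, a count of permutations by confusion
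matrix, and a case analysis for each block.

In this paper we restate that theorem as Theorem~\ref{thm:main} and prove it by
one first-moment computation, which needs none of those steps. The proof occupies
Appendix~\ref{A:known}. It applies unchanged to the restricted-focus scheme
$\Lres$. Sections~\ref{S:unknown} and~\ref{S:gen} treat estimated parameters and
weighted edges; the main theorem does not depend on them.

\medskip
\noindent{\bf Notation:}
We write $[K]=\{1,\dots,K\}$. A sequence is $n^{-\omega(1)}$ if it is
$O(n^{-r})$ for every fixed $r$. Events $E_n$ hold \emph{almost always almost
surely} (a.a.a.s.) if, with probability one, only finitely many of them fail.
The symbols $O_P$ and $o_P$ denote orders in probability, and $0^0=1$.

\subsection{Background}

We work in the setting of \citet{LLFP}.

\begin{definition}
Let $V=[n]$ and $K\ge2$. Let $b:V\to[K]$ have nonempty fibres $V_k=b^{-1}(k)$
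of sizes $\vec n=(n_1,\dots,n_K)$, and let $\Lambda\in[0,1]^{K\times K}$ be
symmetric. We write $G\sim\SBM(K,\vec n,b,\Lambda)$ if the edge indicators
$A_{i,j}$, $\{i,j\}\in\binom V2$, are independent Bernoulli variables with means
$\Lambda_{b(i),b(j)}$.
\end{definition}

The labels $b(v)$ are revealed on a set $S$ of $m$ seeds, drawn uniformly and
independently of $G$. Put $U=V\setminus S$, $S_k=S\cap V_k$ and
$U_k=U\cap V_k$, and denote their sizes by $\fu$, $m_k$ and $\fu_k$. Let
$m_*=\min_k m_k$. The block of interest is $V_1$. A nomination scheme returns a
bijection $\calL:U\to[\fu]$, which is scored by its \emph{average precision}
\[
\AP(\calL)=\frac1{\fu_1}\sum_{i=1}^{\fu_1}
\frac{|\{j\le i:\calL^{-1}(j)\in U_1\}|}{i}\in[0,1].
\]
Thus $\AP(\calL)=1$ exactly when $U_1$ fills the first $\fu_1$ places. All
schemes below break ties uniformly at random.

The benchmark is the canonical scheme $\Lcan$ of \citet{Fis15}; see also
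\citet{Yod18}. It puts the uniform prior on the labellings with the correct seed
labels and block sizes, and ranks vertices by their posterior probability of
lying in $V_1$. As those authors show, $\e\AP(\calL)\le\e\AP(\Lcan)$ for every
scheme $\calL$ that is invariant under renaming the nonseeds. (Indeed, $\AP$
gives nonincreasing weights to successive places, so $\Lcan$ maximizes its mean
under the prior, and an invariant scheme has the same mean under each of these
labellings.)

\begin{definition}[\citealp{LLFP}]
A scheme $\calL$ is \emph{consistent} if $|\e\AP(\Lcan)-\e\AP(\calL)|\to0$ as
$n\to\infty$.
\end{definition}

\noindent
The schemes considered here are invariant, so consistency follows from
$\e\AP(\calL)\to1$.

The tool we use is classical. The mean of the square root of a likelihood ratio
is the affinity of \citet{Bha43}, and its use in bounding error probabilities is
described by \citet{Kai67}. Summing it over all alternatives gives the
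union--Bhattacharyya bound of coding theory \citep[see][]{SS06}.

For block models, the closest arguments we know are those of \citet{ZZ16} and
\citet{JL15}, which use the same affinity in the form of the R\'enyi divergence
of order $1/2$; \citet{Bas26} give a recent application with two blocks. These
works treat unseeded models that are assortative or homogeneous and have blocks
of comparable size, so they do not cover Theorem~\ref{thm:main}. For general $K$
they also need a combinatorial lower bound, in two regimes, on the number of
pairs that a wrong labelling changes \citep[Lemma~5.3 of the arXiv
version]{ZZ16}. Exact recovery with revealed labels in the two-block model is
studied by \citet{SN18}.

The pairs joining a mislabelled vertex to the seeds of its own block already
supply one of the terms in the estimates of \citet{LLFP}. Our contribution is
the observation that, with the Bhattacharyya bound, these pairs are the only ones
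that have to be counted.

\section{Maximum Likelihood Estimation and the Two Schemes}

Let $\calF$ be the set of all $\phi:V\to[K]$ that agree with $b$ on $S$. Let
$\calB\subseteq\calF$ consist of those with $|\phi^{-1}(k)|=n_k$ for all $k$.
Given a set of pairs $\calE\subseteq\binom V2$, the likelihood of
$\phi\in\calF$ is
\begin{equation}
\label{eq:lik}
\ell(\phi)=\prod_{\{i,j\}\in\calE}
\Lambda_{\phi(i),\phi(j)}^{A_{i,j}}
\bigl(1-\Lambda_{\phi(i),\phi(j)}\bigr)^{1-A_{i,j}}.
\end{equation}
The two schemes differ only in the choice of $\calE$.

\subsection{The $\Lml$ Scheme}

Here $\calE$ consists of all pairs with at least one end in $U$. The scheme
finds a maximizer $\hat\phi$ of $\ell$ over $\calB$. It lists first the nonseeds
with $\hat\phi(v)=1$ and then the remaining nonseeds. Within each group it
orders the vertices by likelihood-ratio scores, but our bounds hold for any order
within the groups. As in the analysis of \citet{LLFP}, $\hat\phi$ is an exact
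maximizer, although in practice it is sought by an approximate algorithm.

Write $\logit x=\log\frac{x}{1-x}$. The number of pairs in $\calE$ carrying any
two given labels is the same for all $\phi\in\calB$. Hence, when the log-odds
are finite, maximizing $\ell$ over $\calB$ is the same as maximizing
\begin{equation}
\label{eq:gm}
\sum_{\{i,j\}\in\calE}A_{i,j}\logit\Lambda_{\phi(i),\phi(j)} .
\end{equation}
This is the seeded graph matching problem analysed by \citet{LLFP}. We work
directly with \eqref{eq:lik}.

\subsection{The $\Lres$ Scheme}

The restricted-focus scheme of \citet{LLFP} is defined in the same way, with
$\calE$ consisting only of the pairs with one end in $S$ and one in $U$. Then
\eqref{eq:gm} is a linear assignment problem, solvable exactly in polynomial
time.

\section{Consistency of $\Lml$ and $\Lres$}
\label{S:known}

In this section $\Lambda$ and $\vec n$ are known, and all parameters may depend
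on $n$. We condition on $S$, so that the $m_k$ and $\fu_k$ are nonrandom. With
$k,h$ ranging over $[K]$ and $x,y$ over the values of the entries of $\Lambda$,
set
\begin{gather*}
\alpha=\min_{k\ne h}|\Lambda_{k,k}-\Lambda_{k,h}|,\qquad
\beta=\min_{k\ne h}|\logit\Lambda_{k,k}-\logit\Lambda_{k,h}|,\\
\gamma=\min_{x\ne y}|x-y|,\qquad
\kappa=\min_{x\ne y}|\logit x-\logit y|,\qquad
c=\max_{x,y}|\logit x-\logit y|.
\end{gather*}
The following hypotheses are those of \citet[Theorem~6]{LLFP}. As in their
proof, the asymptotic conditions are uniform in $k$.

\begin{theorem}
\label{thm:main}
Let $G\sim\SBM(K,\vec n,b,\Lambda)$, where
\begin{itemize}
\item[i.] $K=o(\sqrt n)$;
\item[ii.] $\Lambda_{k,k}\ne\Lambda_{k,h}$ whenever $k\ne h$;
\item[iii.] $\fu_k=\omega(\sqrt n)$ and $m_k=\omega(\log\fu_k)$ for all
$k\in[K]$;
\item[iv.] $c^2/(\alpha\beta\kappa\gamma)=\Theta(1)$.
\end{itemize}
Let $\calL$ be $\Lml$ or $\Lres$. Then $\p(\AP(\calL)<1)=n^{-\omega(1)}$. In
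particular, $\AP(\calL)=1$ a.a.a.s., $\e\AP(\calL)\to1$, and $\calL$ is
consistent.
\end{theorem}

The proof is in Appendix~\ref{A:known}. The assertion about $\Lres$ contains
Theorem~8 of \citet{LLFP}, where $K$ is assumed bounded.

\begin{remark}
Without any of the assumptions i--iv, the proof gives, for every $n$ and every
symmetric $\Lambda\in[0,1]^{K\times K}$,
\begin{equation}
\label{eq:finite}
\p(\AP(\calL)<1)\le\exp\bigl(K\fu\,e^{-\alpha^2m_*/2}\bigr)-1 .
\end{equation}
So the single condition $\alpha^2m_*-2\log(K\fu)\to\infty$ suffices for
consistency.
\end{remark}

\section{Consistency of $\Lml$ and $\Lres$ with Estimated Parameters}
\label{S:unknown}

When $\Lambda$ and $\vec n$ are unknown, \citet{LLFP} estimate them from the
seeds. Let $\widehat\Lambda_{k,h}$ be the proportion of edges among the pairs of
seeds labelled $k$ and $h$. Let $\hat n_k$ be $m_kn/m$, rounded up or down so
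that $\sum_k\hat n_k=n$. The \emph{plug-in} schemes use these estimates in place
of $\Lambda$ and $\vec n$. Probabilities now include the random choice of $S$.

\begin{theorem}
\label{thm:hat}
Fix $K$ and a symmetric $\Lambda\in(0,1)^{K\times K}$ with $\alpha>0$. Suppose
that $n_k=\Theta(n)$ for all $k$ and that $\fu\to\infty$. Then
$\e\AP(\calL)\to1$, and $\calL$ is consistent, in each of the following cases:
\begin{itemize}
\item[i.] $\calL$ is the plug-in version of $\Lml$ and $m=\omega(n^{2/3})$;
\item[ii.] $\calL$ is the plug-in version of $\Lres$ and $m\to\infty$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{A:unknown}. Theorems~9 and~10 of \citet{LLFP}
assume $m_k=\omega(n^{2/3}\log n)$ for all $k$, and for $\Lres$ also
$m_1=\omega(n^{4/5})$. We have made explicit two conditions that are implicit
there. The entries of $\Lambda$ must lie in $(0,1)$ for the estimated log-odds
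to be finite. Also $\fu$ must tend to infinity, since otherwise $\fu_1=0$ with
nonvanishing probability and $\AP$ is undefined. Under our hypotheses the scheme
and its score are defined with probability tending to one, and on the remaining
event $\AP$ may be given any value in $[0,1]$.

\section{Generalization to Weighted Graphs}
\label{S:gen}

Suppose that the weights $A_{i,j}$ are independent, with known densities
$f_{b(i),b(j)}$ relative to a common measure, and use these densities in
\eqref{eq:lik}. If densities $f$ and $g$ are at total variation distance $t$,
then Cauchy--Schwarz gives Le Cam's inequality \citep[see][Section~2.4]{Tsy09}:
\[
\int\sqrt{fg}\le\Bigl(\int\min(f,g)\int\max(f,g)\Bigr)^{1/2}=\sqrt{1-t^2}.
\]
This replaces \eqref{eq:pair} below, the only step that uses the Bernoulli law.
Hence \eqref{eq:finite} holds for arbitrary weight distributions, with $\alpha$
the least total variation distance between $f_{k,k}$ and $f_{k,h}$ over
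$k\ne h$. \citet[Section~5]{LLFP} sketch the case of bounded exponential
families and anticipate an extension of this kind.

\section{Discussion and Future Work}

The saving comes from keeping the whole likelihood. In \eqref{eq:gm}, a pair
with true edge probability $p$ and proposed probability $q$ contributes
$p(\logit p-\logit q)$ to the expected advantage of the truth. This can be
negative, which is why the original proof groups pairs into cycles. Hoeffding's
inequality then charges for every altered pair, so all such pairs have to be
controlled. In the square root of the likelihood ratio, each pair contributes a
factor of mean at most one and may simply be dropped.

Under the hypotheses of Theorem~\ref{thm:main}, our proof shows that a.a.a.s.\
the full and restricted likelihoods have the same unique maximizer $b$. In this
regime, then, the linear assignment problem solves the graph matching problem
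exactly. On the other hand, our bound makes no use of the edges among nonseeds.
It does not explain the advantage of $\Lml$ over $\Lres$ that \citet{LLFP}
observe with few seeds, and quantifying that advantage would require the
discarded factors.

\appendix
\section{Proof Details}

Both schemes are treated at once. Since $\ell(b)>0$ almost surely, we may
define, for $\phi\in\calF$,
\[
R(\phi)=\frac{\ell(\phi)}{\ell(b)},\qquad
d(\phi)=|\{v\in U:\phi(v)\ne b(v)\}|,\qquad
\rho=e^{-\alpha^2m_*/2}.
\]

\subsection{Known Parameters}
\label{A:known}

\begin{proposition}
\label{prop:key}
For every fixed seed set $S$ and every $\phi\in\calF$, we have
$\e\sqrt{R(\phi)}\le\rho^{d(\phi)}$.
\end{proposition}

\begin{proof}
The variable $\sqrt{R(\phi)}$ is a product of independent factors, one for each
$\{i,j\}\in\calE$. Put $p=\Lambda_{b(i),b(j)}$ and
$q=\Lambda_{\phi(i),\phi(j)}$. The factor equals $\sqrt{q/p}$ with probability
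$p$ and $\sqrt{(1-q)/(1-p)}$ with probability $1-p$. By Cauchy--Schwarz, its
mean is
\begin{equation}
\label{eq:pair}
\sqrt p\sqrt q+\sqrt{1-q}\sqrt{1-p}
\le\sqrt{(p+1-q)(q+1-p)}=\sqrt{1-(p-q)^2}.
\end{equation}
In particular, every factor has mean at most $1$.

Now let $v$ be mislabelled, say $b(v)=k$ and $\phi(v)=h\ne k$. For each seed
$s\in S_k$, the pair $\{s,v\}$ lies in $\calE$ and has $p=\Lambda_{k,k}$ and
$q=\Lambda_{k,h}$. Its factor therefore has mean at most
$\sqrt{1-\alpha^2}\le e^{-\alpha^2/2}$. There are at least $m_*d(\phi)$ such
pairs, and multiplying the means gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $R(\phi)<1$ for all $\phi\in\calF\setminus\{b\}$, then $\hat\phi=b$, so the
list begins with $U_1$ and $\AP(\calL)=1$. Exactly $\binom{\fu}{j}(K-1)^j$
members of $\calF$ have $d(\phi)=j$. By the union bound, Markov's inequality and
Proposition~\ref{prop:key},
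\begin{align*}
\p(\AP(\calL)<1)\le\sum_{\phi\ne b}\e\sqrt{R(\phi)}
&\le\sum_{j=1}^{\fu}\binom{\fu}{j}(K-1)^j\rho^j\\
&=\bigl(1+(K-1)\rho\bigr)^{\fu}-1\le e^{K\fu\rho}-1 .
\end{align*}
This is \eqref{eq:finite}.

Since $\beta\le c$, $\kappa\le c$ and $\gamma\le1$, assumption iv gives
$1/\alpha\le c^2/(\alpha\beta\kappa\gamma)=O(1)$. Assumption iii gives
$m_*=\omega(\log n)$. Hence $\rho=n^{-\omega(1)}$, and since $K\fu\le n^2$, the
bound above is $n^{-\omega(1)}$. Thus $\e\AP(\calL)\to1$, which gives
consistency, and $\AP(\calL)=1$ a.a.a.s.\ by the Borel--Cantelli lemma.
\end{proof}

\subsection{Estimated Parameters}
\label{A:unknown}

With estimated block sizes, $b$ may be infeasible. We compare the maximizer with
a feasible labelling close to $b$ instead.

\begin{proof}[Proof of Theorem~\ref{thm:hat}]
Let $D=n$ in case i and $D=m$ in case ii, so that each nonseed lies in at most
$D$ pairs of $\calE$. In both cases
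\begin{equation}
\label{eq:rates}
m\to\infty,\qquad \frac D{m^2}\to0,\qquad
\frac Dm\sqrt{\frac n{m\fu}}\to0 .
\end{equation}
In case ii the last limit holds because $n/(m\fu)=1/m+1/\fu$. In case i the
square of the last expression is $n^3/(m^3\fu)$, which is at most $2n^2/m^3$ if
$m\le n/2$ and at most $8/\fu$ otherwise.

\emph{The estimates.}
Each $m_k$ is hypergeometric, with mean $mn_k/n$ and variance at most
$m\fu/n\le\min(m,\fu)$. By Chebyshev's inequality there is a constant $c_0>0$
such that $m_*\ge c_0m$ and $\fu_1=n_1-m_1\ge c_0\fu$ with probability tending
to one. The same inequality gives
\[
\fe:=\sum_k|\hat n_k-n_k|=O_P\bigl(\sqrt{n\fu/m}\bigr).
\]
Given $S$ with $m_*\ge c_0m$, each $\widehat\Lambda_{k,h}$ is an average of
$\Theta(m^2)$ independent Bernoulli variables with fixed mean
$\Lambda_{k,h}\in(0,1)$. Hence, by Chebyshev again,
\[
\delta:=\max_{k,h}\max\biggl\{
\Bigl|\log\frac{\widehat\Lambda_{k,h}}{\Lambda_{k,h}}\Bigr|,\
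\Bigl|\log\frac{1-\widehat\Lambda_{k,h}}{1-\Lambda_{k,h}}\Bigr|\biggr\}
=O_P(1/m).
\]

\emph{The number of errors.}
Let $\hat\phi$ be the plug-in maximizer and put $\hat d=d(\hat\phi)$. Let
$\widehat R$ be $R$ computed with $\widehat\Lambda$. Only pairs that meet a
mislabelled vertex contribute to either ratio. So there is a constant
$C=C(\Lambda)$ such that, for all $\phi\in\calF$,
\[
|\log R(\phi)|\le CD\,d(\phi),\qquad
|\log\widehat R(\phi)-\log R(\phi)|\le2\delta D\,d(\phi).
\]
Since $\hat n_k\ge m_k$, we can move nonseeds out of the blocks with
$n_k>\hat n_k$ to obtain $\psi\in\calF$ with block sizes $\hat n_k$ and
$d(\psi)\le\fe$. Then $\widehat R(\hat\phi)\ge\widehat R(\psi)$, and therefore
\begin{equation}
\label{eq:lower}
\log R(\hat\phi)\ge-(C+2\delta)D\fe-2\delta D\hat d .
\end{equation}
By Proposition~\ref{prop:key}, the sum
$\sum_{\phi\in\calF}\rho^{-d(\phi)}\sqrt{R(\phi)}$ has mean at most $K^{\fu}$
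given $S$. By Markov's inequality it is at most $K^{2\fu}$ with probability at
least $1-K^{-\fu}$. On that event, its term at $\hat\phi$ gives
\begin{equation}
\label{eq:upper}
\log R(\hat\phi)\le4\fu\log K-\alpha^2m_*\hat d .
\end{equation}
Combining \eqref{eq:lower} and \eqref{eq:upper},
\[
(\alpha^2m_*-2\delta D)\,\hat d\le4\fu\log K+(C+2\delta)D\fe .
\]
By \eqref{eq:rates} we have $\delta D=o_P(m)$, and so
\[
\frac{\hat d}{\fu_1}
=O_P\Bigl(\frac1m+\frac Dm\sqrt{\frac n{m\fu}}\Bigr)=o_P(1).
\]

\emph{The average precision.}
Let $T$ be the set of the first $\fu_1$ vertices on the list, and let
$W=\{v\in U:\hat\phi(v)=1\}$. Both are initial segments of the list. If
$T\subseteq W$, then $|T\setminus U_1|\le|W\setminus U_1|\le\hat d$. If
$W\subseteq T$, then
$|T\setminus U_1|=|U_1\setminus T|\le|U_1\setminus W|\le\hat d$. In either case,
\[
1-\AP(\calL)\le\frac1{\fu_1}\sum_{i=1}^{\fu_1}\min\{1,\hat d/i\}
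\le\frac1{\fu_1}\sum_{i=1}^{\fu_1}\sqrt{\hat d/i}
\le2\sqrt{\hat d/\fu_1}=o_P(1).
\]
Since $\AP$ is bounded, $\e\AP(\calL)\to1$.
\end{proof}

\end{document}
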